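# Two Randomized Tests for Sufficiency up to a Tolerance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two randomized tests are given for the sufficiency of a rational matrix of order $n$, up to a tolerance $\theta\in(0,1)$. With probability at least $2/3$, each accepts any sufficient matrix and rejects any matrix whose Cayley transform has sign-real spectral radius at least $1/\theta$. Apart from polynomial factors, the first takes time $2^{O(\theta n)}$. The second takes time $2^{(1-\delta)n}$, where $\delta>0$ for every fixed $\theta<1$. No sparsity, conditioning, or bound on the handicap is assumed. The problem is thus solvable in randomized polynomial time for $\theta=O((\log n)/n)$. It is shown to be NP-hard for $\theta=n^{-a}$, for every fixed $0<a<1$.

## 1. INTRODUCTION

The subject of this paper is the cost of recognizing the sufficient matrices of Cottle, Pang, and Venkateswaran [4]. Recall that $M\in\mathbb R^{n\times n}$ is *column sufficient* when

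$$x_i(Mx)_i\le 0\ \text{ for all } i\quad\Longrightarrow\quad x_i(Mx)_i=0\ \text{ for all } i,$$

and *sufficient* when both $M$ and $M^T$ are column sufficient. The class lies between $\mathcal P$ and $\mathcal P_0$, the matrices with positive and with nonnegative principal minors. It is a standard hypothesis for pivoting and interior-point methods for the linear complementarity problem.

Cottle and Guu [3] gave two finite tests for sufficiency. One works upward through principal submatrices of order $r=1,\dots,n$, and the other inspects up to $2^n$ principal pivotal transforms. They expressed the hope that faster methods would follow. Tsatsomeros and Li [17] later tested membership in $\mathcal P$ with $O(2^n)$ arithmetic operations, and Rump [15] gave a method that is not exponential on every input. Exact recognition is co-NP-complete for $\mathcal P$ [5], for $\mathcal P_0$ and column sufficiency [18], and for sufficiency [9].

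We ask how the cost depends on the strength of the violation that must be detected. For $0<\theta<1$, put

$$\Lambda=\Lambda(\theta)=\frac{1+\theta}{1-\theta}.$$

Call $M$ **$\theta$-reversing** if some $x\neq0$ satisfies

$$(Mx)_i=-t_ix_i,\qquad \Lambda^{-1}\le t_i\le\Lambda,\qquad i=1,\dots,n. \tag{1}$$

Such a matrix is not column sufficient, and every matrix outside $\mathcal P_0$ is $\theta$-reversing for some $\theta<1$. For the problem of separating sufficient matrices from $\theta$-reversing ones, with rational input of length $L$, we prove the following.

- A randomized algorithm solves it in time $2^{O(\theta n)}L^{O(1)}$ (Theorem 1).
- For every fixed $\theta<1$, a randomized algorithm solves it in time $2^{(1-\delta)n}L^{O(1)}$ with an explicit $\delta>0$ (Theorem 2).
- It is NP-hard when $\theta=n^{-a}$ and $0<a<1$ is fixed (Theorem 3).
- The linear dependence of the exponent on $\theta$ is best possible, unless the problem has exponent zero for every fixed $\theta<1$ (Theorem 4).

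These results also concern the approximation of Rump's sign-real spectral radius, which is the real structured singular value of a real matrix under independent scalar perturbations. The closest earlier result is Rump's comparison of this radius with the largest geometric mean of a cycle [14, Theorem 5.5]. It gives the approximation factor $(3+2\sqrt2)n$ in polynomial time. We obtain $O(n/\log n)$ in randomized polynomial time, and any factor $F\ge4$ in randomized time $2^{O(n/F)}L^{O(1)}$. We know of no earlier worst-case bound of the form $(2-\delta)^n$ for a constant factor. For more general structured singular values, stronger inapproximability than ours is known [7].

The results have definite limits. They do not give an exact test in time $(2-\delta)^n$. They do not separate the sufficient matrices from the rest of their closure $\mathcal P_0$. The constants are large, and we have not tried to reduce them.

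## 2. BASIC PROPERTIES

Let $Q=[-1,1]^n$. For $C\in\mathbb R^{n\times n}$ and $D=\operatorname{diag}(d)$, define

$$p(d)=\det(I+DC)=\sum_{\alpha}c_\alpha\prod_{i\in\alpha}d_i,\qquad c_\alpha=\det C_{\alpha\alpha},\quad c_\emptyset=1 .$$

This polynomial is *multiaffine*, that is, affine in each variable. Its extreme values on a box are therefore attained at vertices.

**Lemma 1.** *Let $f$ be multiaffine and nonnegative on $[-1,1]^m$. Every coefficient of $f$ has absolute value at most $f(0)$, and for $u\in[-1,1]^m$,*

$$f(0)\prod_i(1-|u_i|)\le f(u)\le f(0)\prod_i(1+|u_i|).$$

**Proof.** Both claims follow from the interpolation formula

$$f(u)=2^{-m}\sum_{s\in\{\pm1\}^m}f(s)\prod_i(1+s_iu_i). \qquad\blacksquare$$

The *sign-real spectral radius* [14], written here as $\rho(C)$, is the largest modulus of a real eigenvalue of $SC$, where $S$ ranges over the diagonal matrices with diagonal entries $\pm1$. Whenever $M$ and $C$ appear together, $C$ is the Cayley transform $(I-M)(I+M)^{-1}$. The following facts are essentially known [14, 15], and we include their short proofs.

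**(A1)** *For $t>0$, we have $\rho(C)\ge1/t$ if and only if $p$ has a zero in $tQ$.*

If there is such a zero, then $p\le0$ at a vertex of $tQ$. Since $p(0)=1$, it follows that $\det(I+\tau SC)=0$ for some $S$ and some $0<\tau\le t$. The converse is immediate.

**(A2)** *We have $\rho(C)\le1$ if and only if $p\ge0$ on $Q$, and $\rho(C)<1$ if and only if $p>0$ on $Q$.*

This follows from (A1) and Lemma 1.

**(A3)** *We have $M\in\mathcal P_0$ if and only if $I+M$ is nonsingular and $\rho(C)\le1$. The same holds for $\mathcal P$ with $\rho(C)<1$.*

Indeed,

$$(I+DC)(I+M)=(I+D)+(I-D)M. \tag{2}$$

At the vertex with $d_i=-1$ exactly for $i\in\alpha$, the right side has determinant $2^n\det M_{\alpha\alpha}$. If $p\ge 0$ on $Q$, the case $\alpha=\emptyset$ shows that $\det(I+M)>0$. This inequality also holds for every $M\in\mathcal P_0$. Now use (A2).

**(A4)** *The matrix $M$ is $\theta$-reversing if and only if $I+M$ is singular or $\rho(C)\ge1/\theta$.*

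The right side of (2) equals $(I-D)(M+T)$, where $T=(I+D)(I-D)^{-1}$. The condition $d\in\theta Q$ says exactly that the diagonal entries of $T$ lie in $[\Lambda^{-1},\Lambda]$. By (A3), it also follows that $M\in\mathcal P_0$ if and only if $M+T$ is nonsingular for every positive diagonal $T$.

There is a companion notion that quantifies the Fiedler–Pták characterization of $\mathcal P$ [6]. Call $M$ **$\theta$-preserving** if every $x\ne0$ has an index $i$ with $x_i\neq0$ and $\Lambda^{-1}\le(Mx)_i/x_i\le\Lambda$.

**(A5)** *The matrix $M$ is $\theta$-preserving if and only if $I+M$ is nonsingular and $\rho(C)\le\theta$.*

Write $y=Mx$. The condition at index $i$ says that $x_i+y_i\ne0$ and $|x_i-y_i|\le\theta|x_i+y_i|$. It fails exactly when $(x_i+y_i)+d_i(x_i-y_i)=0$ for some $|d_i|<1/\theta$. Apply (2) and (A1).

Thus every $\mathcal P$-matrix is $\theta$-preserving for some $\theta<1$. The property imposes no bound on norm or conditioning, since every unit triangular matrix has it for all $\theta$.

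**Definition.** A **$\theta$-test** is a randomized algorithm which, given a rational matrix $C$, accepts with probability at least $2/3$ if $\rho(C)\le1$ and rejects with probability at least $2/3$ if $\rho(C)\ge1/\theta$.

After rejecting any $M$ with $I+M$ singular, one can use a $\theta$-test in two ways.

- Applied to $C$, it separates $\mathcal P_0$, and hence the sufficient matrices, from the $\theta$-reversing matrices.
- Applied to $C/\theta$, it separates the $\theta$-preserving matrices from all matrices outside $\mathcal P$, and hence from all matrices that are not sufficient.

Below, $L$ includes the length of any rational parameter such as $\theta$. We allow random choices with rational probabilities. Fair coins simulate them with negligible error and polynomial overhead.

## 3. A TEST VIA PRINCIPAL SUBMATRICES OF SMALL ORDER

Principal submatrices of small order cannot settle the question alone. If $C$ is a large multiple of a cyclic permutation matrix, then $\rho(C)$ is large, although $\rho$ vanishes on every proper principal submatrix. We detect such global effects by evaluating $p$ at random complex points. If these values are small, then $p$ is close to a polynomial of degree $O(\theta n)$, and principal submatrices of that order suffice.

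The ingredients have precedents. Determinants with random entries were used as estimators by Godsil and Gutman [8]. Truncation justified by complex analysis is familiar from Barvinok's method [1]. The unbiased sparse sampling in Lemma 4 is a form of Maurey's argument [12].

Throughout this section, $z_1,\dots,z_n$ are independent and uniform on the complex circle of radius $\sqrt\theta$. Distinct monomials are orthogonal, so

$$\mathbb E|p(z)|^2=\sum_\alpha\theta^{|\alpha|}c_\alpha^2. \tag{3}$$

**Lemma 2.** *Let $\theta\le1/8$, $B\ge1$, and $U\ge0$. Suppose that $|p(z)|\le2^U$ always holds, and put $\omega=\Pr(|p(z)|>B)$. For every $w\in\mathbb C^n$ with all $|w_i|\le2\theta$,*

$$\log_2|p(w)|\le\log_2B+Ue^{8\theta n}\sqrt\omega .$$

**Proof.** The function $h=\log_2\max\{|p|/B,1\}$ is continuous and subharmonic in each variable. Since $2\theta<\sqrt\theta$, we have

$$h(w)\le\mathbb E[\Pi_w(z)h(z)],$$

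where $\Pi_w$ is the product of the Poisson kernels for $w_1,\dots,w_n$. A Poisson kernel at relative radius $t$ has mean square

$$\sum_{j\in\mathbb Z}t^{2|j|}=\frac{1+t^2}{1-t^2}.$$

Here $t^2\le4\theta\le1/2$, so $\mathbb E\,\Pi_w^2\le(1+16\theta)^n\le e^{16\theta n}$. Also $\mathbb E\,h(z)^2\le U^2\omega$. The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma is a standard consequence of hypercontractivity [2].

**Lemma 3.** *If $f\neq0$ is multiaffine of total degree at most $r$, then*

$$\Pr\left(|f(z)|^2>\tfrac12\mathbb E|f(z)|^2\right)\ge4^{-r-1}.$$

**Proof.** We first show by induction on $n$ that $\mathbb E|f|^4\le4^r(\mathbb E|f|^2)^2$. This is clear for constants. Otherwise write $f=a+e^{\mathrm i\varphi}b$, where $\varphi$ is the argument of $z_n$. The polynomials $a,b$ in the other variables have degrees at most $r$ and $r-1$. Put $A=\mathbb E|a|^2$ and $B=\mathbb E|b|^2$. Averaging over $\varphi$, and then using induction and the Cauchy–Schwarz inequality, gives

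$$\mathbb E|f|^4=\mathbb E\left(|a|^4+4|a|^2|b|^2+|b|^4\right)\le4^r(A+B)^2 .$$

Since $A+B=\mathbb E|f|^2$, the induction is complete. Now apply the Paley–Zygmund inequality to $|f|^2$. ∎

Let $g$ be the sum of the terms of $p$ of degree at most $r$. Let $J$ be a random index set containing each index independently with probability $2\theta$. Call $J$ *bad* if $|J|\le r$ and $p$ is negative at some point of $Q$ supported on $J$. By (A2), the latter condition means that $\rho(C_{JJ})>1$.

**Lemma 4.** *Let $k\ge5$ be an integer, let $\theta=k/n\le1/8$, and let $r=400k$. Suppose that*

(i) *$|p(w)|\le2^{16k}$ for all $w\in\mathbb C^n$ with $|w_i|\le2\theta$;*

(ii) *$\mathbb E|g(z)|^2\le2^{4r+3}$;*

(iii) *$\Pr(J\text{ is bad})\le2^{-6r}$.*

*Then $p>0$ on $\theta Q$.*

**Proof.** Fix $d\in\theta Q$. By (i) and Cauchy's estimate on the circle $|\zeta|=2$, the coefficient of $\zeta^s$ in $p(\zeta d)$ has modulus at most $2^{16k-s}$. Hence

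$$|p(d)-g(d)|\le2^{16k-r}. \tag{4}$$

Put $\xi_i=d_i/(2\theta)$ for $i\in J$ and $\xi_i=0$ otherwise. The $\xi_i$ are independent, with $|\xi_i|\le1/2$ and $\mathbb E\xi_i=d_i$. As $g$ is multiaffine,

$$g(d)=\mathbb E\,g(\xi). \tag{5}$$

We next bound the second moment of $g(\xi)$. Let $b_\alpha=\theta^{|\alpha|/2}c_\alpha$ for $|\alpha|\le r$, and let $b_\alpha=0$ otherwise. Then $\|b\|^2=\mathbb E|g(z)|^2$ and

$$\mathbb E\,g(\xi)^2=b^T(G_1\otimes\dots\otimes G_n)\,b,\qquad
G_i=\begin{pmatrix}1&d_i/\sqrt\theta\\ d_i/\sqrt\theta&d_i^2/(2\theta^2)\end{pmatrix}.$$

Each $G_i$ is a moment matrix and hence positive semidefinite. The matrix $(1+2\theta)I-G_i$ is also positive semidefinite: its diagonal entries are $2\theta$ and at least $1/2$, and the square of its off-diagonal entry is at most $\theta$. By (ii),

$$\mathbb E\,g(\xi)^2\le(1+2\theta)^n\,2^{4r+3}\le2^{3k+4r+3}\le2^{5r}. \tag{6}$$

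Let $\mathcal E$ be the event that $J$ is bad or $|J|>r$. We have

$$\Pr(|J|>r)\le\binom nr(2\theta)^r\le\left(\frac{2ek}{r}\right)^r\le2^{-6r},$$

so (iii) gives $\Pr(\mathcal E)\le2^{1-6r}$.

Outside $\mathcal E$ we have $g(\xi)=p(\xi)$, and Lemma 1, applied in the variables indexed by $J$, gives $p(\xi)\ge2^{-|J|}$. By Jensen's inequality, $\mathbb E\,2^{-|J|}\ge2^{-2k}$. On $\mathcal E$ we use (6) and the Cauchy–Schwarz inequality. Together with (4) and (5), this yields

$$p(d)\ge2^{-2k}-2^{1-6r}-2^{(1-r)/2}-2^{16k-r}>0. \qquad\blacksquare$$

**Theorem 1.** *For rational $\theta\in(0,1)$ there is a $\theta$-test with running time $2^{O(\theta n)}L^{O(1)}$. The implied constants are absolute.*

**Proof.** Let $U\ge2$ be the least integer with

$$\prod_i\Big(1+\sum_j|C_{ij}|\Big)\le2^U .$$

Then $U=O(L)$, and $\sum_\alpha|c_\alpha|\le2^U$ by Hadamard's inequality. Put

$$k=\max\{5,\lceil\theta n\rceil,\lceil\log_2U\rceil\},\qquad r=400k.$$

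If $n<8k$, evaluate $p$ at all vertices of $Q$ and use (A2). Otherwise replace $\theta$ by $k/n\le1/8$. This can only enlarge the set of matrices that must be rejected.

We say that a value is *compared with $B$* if we reject whenever its modulus exceeds $2B$ and do not reject when its modulus is at most $B$. The test has three steps, and it accepts if none of them rejects.

1. Draw $2^{27k}$ points $z$, and compare each $p(z)$ with $2^{15k}$.
2. Draw $2^{3r}$ points $z$, and compare each $g(z)$ with $2^{2r}$.
3. Draw $2^{7r}$ sets $J$, and reject if any of them is bad.

*Running time.* On the unit polydisc, $p$ and $g$ have Lipschitz constant at most $n2^U$ in the maximum norm. The comparisons therefore need only $O(L)$ bits of each $z_i$. The value $g(z)$ is the sum of the coefficients of degree at most $r$ in $\zeta\mapsto\det(I+\zeta\operatorname{diag}(z)C)$, so it is computable in polynomial time. Deciding whether $J$ is bad takes at most $2^r$ evaluations of $p$. The total time is $2^{O(k)}L^{O(1)}=2^{O(\theta n)}L^{O(1)}$.

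*Case I: $\rho(C)\le1$.* No set is bad, and $|c_\alpha|\le1$ by Lemma 1. By (3), both $\mathbb E|p(z)|^2$ and $\mathbb E|g(z)|^2$ are at most $(1+\theta)^n\le2^{2k}$. Markov's inequality bounds the probability of rejection by

$$2^{27k+2k-30k}+2^{3r+2k-4r}\le2^{1-k}<\tfrac13 .$$

*Case II: $\rho(C)\ge1/\theta$.* Then $p$ has a zero in $\theta Q$, so one hypothesis of Lemma 4 fails.

Suppose (i) fails. Then $\Pr(|p(z)|>2^{15k+1})>2^{-26k}$. Otherwise Lemma 2, with $U\le2^k$ and $e^{8k}\le2^{12k}$, would give $|p(w)|\le2^{15k+2}\le2^{16k}$. Step 1 therefore rejects with probability at least $1-\exp(-2^k)$.

Suppose (ii) fails. By Lemma 3, $|g(z)|>2^{2r+1}$ with probability at least $4^{-r-1}$. Step 2 rejects with probability at least $1-\exp(-2^{r-2})$.

Suppose (iii) fails. Then Step 3 rejects with probability at least $1-\exp(-2^r)$. ∎

## 4. A TEST FOR EVERY FIXED TOLERANCE

Theorem 1 improves on enumeration only for small $\theta$. When $\theta$ is near 1, we instead delete a small fraction of the indices. The difficulty is that a few exceptional deletions may carry exponentially large values of $p$. We control them by weighting each deletion with a positive polynomial that dominates $p$.

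We begin with a quantitative form of the usual random evaluation argument for polynomials.

**Lemma 5.** *Let $f$ be real and multiaffine, and let $A=\max|f|$ on $[-1,1]^k$. If $v$ is uniform on $\{-1,-\frac13,\frac13,1\}^k$, then*

$$\Pr\left(|f(v)|\ge5^{-k}A\right)\ge(3/4)^k .$$

**Proof.** We may assume $A>0$. Let $k=1$, and suppose that two grid points have $|f|<A/5$. They are at least $2/3$ apart, so the slope of $f$ has modulus less than $3A/5$. Every point of $[-1,1]$ is within $4/3$ of one of them. This gives $|f|<A$ throughout, a contradiction.

For general $k$, start at a maximizer of $|f|$ and replace its coordinates by random grid values, one at a time. At each step the modulus retains at least one fifth of its value with conditional probability at least $3/4$. ∎

For the rest of this section put $\varepsilon=1-\theta$. Let $K=\{1,\dots,k\}$, and let $R$ consist of the remaining $m=n-k$ indices. Write $p=p(v,u)$ with $v\in\mathbb R^K$ and $u\in\mathbb R^R$, and put $q(u)=p(0,u)$.

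Call $Z\subseteq R$ *safe* if $p\ge0$ on $\{d\in Q:d_Z=0\}$. Every superset of a safe set is safe. Let $\omega$ be the probability that $Z$ is not safe when each index of $R$ is included independently with probability $\varepsilon/4$.

**Lemma 6.** *Suppose that*

(i) *$|p(v,u)|\le10^kq(u)$ for all $v\in[-1,1]^K$ and $u\in\{\pm1\}^R$;*

(ii) *$\omega\,(\varepsilon^k+10^k)<\varepsilon^k$.*

*Then $p>0$ on $\theta Q$.*

**Proof.** The functions $10^kq(u)\pm p(v,u)$ are multiaffine in $u$, so (i) holds for all $u\in[-1,1]^R$. In particular $q\ge0$ there. Since $q(0)=1$, Lemma 1 shows that $q>0$ in the interior.

Fix $d\in\theta Q$ and put $\eta=\varepsilon/2$. Let $W$ contain each index of $R$ independently with probability $\eta$. Define

$$u^W_i=0\quad(i\in W),\qquad u^W_i=\frac{d_i}{1-\eta}\quad(i\in R\setminus W).$$

These coordinates are independent, have means $d_i$, and have moduli less than 1. Hence

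$$p(d)=\mathbb E\,p(d_K,u^W),\qquad q(d_R)=\mathbb E\,q(u^W).$$

Thus $\nu(W)=\Pr(W)\,q(u^W)/q(d_R)$ is a probability distribution, and

$$\frac{p(d)}{q(d_R)}=\sum_W\nu(W)\,\frac{p(d_K,u^W)}{q(u^W)}. \tag{7}$$

We claim that unsafe sets have $\nu$-probability at most $\omega$. Fix $i\in R$ and condition on the membership of all other indices. By Lemma 1 in the variable $u_i$, the value of $q$ when $i\notin W$ is at most twice its value when $i\in W$. The conditional $\nu$-probability that $i\in W$ is therefore at least

$$\frac{\eta}{\eta+2(1-\eta)}\ge\frac\eta2=\frac\varepsilon4 .$$

By averaging, the same bound holds after conditioning only on the earlier indices. Revealing indices in order, we can therefore couple $W\sim\nu$ with an independent sample $Z$ of density $\varepsilon/4$ so that $Z\subseteq W$. Since supersets of safe sets are safe, the claim follows.

If $W$ is safe, then $p(\cdot,u^W)\ge0$ on $[-1,1]^K$. By Lemma 1, the ratio in (7) is then at least $\varepsilon^k$. For every $W$ the ratio is at least $-10^k$. Hence (7) is at least $(1-\omega)\varepsilon^k-\omega10^k$, which is positive by (ii). ∎

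**Theorem 2.** *Let $\theta\in(0,1)$ be rational, and put*

$$\varepsilon=1-\theta,\qquad \ell=\lceil\log_2(10/\varepsilon)\rceil,\qquad \delta=\frac{\varepsilon}{400\,\ell}.$$

*There is a $\theta$-test with running time $2^{(1-\delta)n}L^{O(1)}$. It always accepts when $\rho(C)\le1$.*

**Proof.** Put $k=\lfloor2\delta n\rfloor$. If $k=0$, evaluating $p$ at all vertices of $Q$ meets the bound. Otherwise put $\mu=\varepsilon m/4$. Since $m\ge n/2$, we have $\mu\ge25k\ell$. The test has two steps, and it accepts if neither rejects.

1. For each $u\in\{\pm1\}^R$, draw $\lceil2(4/3)^k\rceil$ grid points $v$ as in Lemma 5. Reject if any of them satisfies $|p(v,u)|>2^kq(u)$.
2. Draw $2^{\lceil\mu/4\rceil+1}$ sets $Z\subseteq R$ of density $\varepsilon/4$. For each one with $|Z|\ge\mu/2$, decide by $2^{n-|Z|}$ evaluations of $p$ whether it is safe. Reject if it is not.

Step 1 uses $O(2^n(2/3)^k)$ evaluations, and Step 2 uses $O(2^{n-\mu/4})$. Both are $O(2^{n-k/2})=O(2^{(1-\delta)n})$.

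*Case I: $\rho(C)\le1$.* Step 1 never rejects, by Lemma 1. Every set is safe, so Step 2 never rejects.

*Case II: $\rho(C)\ge1/\theta$.* One hypothesis of Lemma 6 fails.

Suppose (i) fails at a vertex $u$. By Lemma 5, each grid point drawn for this $u$ causes rejection with probability at least $(3/4)^k$. Step 1 rejects with probability at least $1-e^{-2}$.

Suppose (ii) fails. Put $\tau=e^{-\mu/8}$. Then

$$\tau\le2^{-3k\ell}\le(\varepsilon/10)^{3k},\qquad\text{so}\qquad 2\tau(\varepsilon^k+10^k)<\varepsilon^k .$$

It follows that $\omega>2\tau$. Chernoff's inequality gives $\Pr(|Z|<\mu/2)\le\tau$. Each set drawn in Step 2 therefore causes rejection with probability greater than $\tau$. At least $2/\tau$ sets are drawn, so Step 2 rejects with probability at least $1-e^{-2}$. ∎

To *approximate $\rho(C)$ within a factor $F$* means to find $t$ with $t\le\rho(C)\le Ft$.

**Corollary.** *With probability at least $2/3$, the sign-real spectral radius of a rational matrix can be approximated*

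(i) *within any rational factor $F\ge4$, in time $2^{O(n/F)}L^{O(1)}$;*

(ii) *within any rational factor $1+\gamma$ with $0<\gamma\le1$, in time $2^{\,n-\Omega(\gamma n/\log(2/\gamma))}L^{O(1)}$.*

**Proof.** If the digraph of $C$ has no cycle or loop, then $p=1$ and $\rho(C)=0$. Otherwise the vertex set $\alpha$ of a shortest cycle has $c_\alpha\ne0$. Lemma 1, applied to $C/t$ for $t>\rho(C)$, gives $\rho(C)\ge|c_\alpha|^{1/|\alpha|}$. Thus we can start with numbers $t^-=2^{-O(L)}$ and $t^+=2^{O(L)}$ such that

$$t^-<\rho(C)<t^+/\theta .$$

Let $t$ be the midpoint of $t^-$ and $t^+$, and apply a $\theta$-test to $C/t$. Replace $t^+$ by $t$ on acceptance, and $t^-$ by $t$ on rejection. Correct answers preserve the displayed inequalities. Repeating each test $O(\log L)$ times and taking the majority makes all $O(L)$ answers correct with probability at least $2/3$.

For (i), use Theorem 1 with $\theta=2/F$, and stop when $t^+\le2t^-$. For (ii), use Theorem 2 with $1/\theta=1+\gamma/3$, and stop when $t^+\le(1+\gamma/3)t^-$. In both cases return $t^-$. ∎

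## 5. THE DEPENDENCE ON THE TOLERANCE

The product $\theta n$ in Theorem 1 reflects a tradeoff between order and tolerance. We exhibit it with the standard block cyclic linearization of a matrix product. For an integer $h\ge1$, define $M^{(h)}$ by

$$M^{(h)}(x^1,\dots,x^h)=(Mx^h,-x^1,\dots,-x^{h-1}).$$

**Lemma 7.** *Let $T_1,\dots,T_h$ be positive diagonal matrices. Then $M^{(h)}+\operatorname{diag}(T_1,\dots,T_h)$ is singular if and only if $M+T_1\cdots T_h$ is singular. In particular, $M^{(h)}\in\mathcal P_0$ if and only if $M\in\mathcal P_0$.*

**Proof.** The equations for a null vector are $x^{j-1}=T_jx^j$ for $j\ge2$, together with $Mx^h+T_1x^1=0$. Eliminating $x^1,\dots,x^{h-1}$ gives the first claim. The second follows from the remark after (A4). ∎

The encoding of cuts in the next proof follows Poljak and Rohn [13] and Rump [14].

**Theorem 3.** *Fix $0<a<1$, and consider the problem of distinguishing rational $\mathcal P$-matrices of order $n$ from rational $n^{-a}$-reversing matrices of order $n$.*

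(i) *This problem is NP-hard. So is approximating $\rho$ within the factor $n^a$.*

(ii) *Suppose it can be solved in time $2^{n^b}L^{O(1)}$ for some $0<b<1-a$. Then, for some $c<1$, satisfiability of CNF formulas of length $N$ can be decided in time $2^{O(N^c)}$. The latter algorithm is randomized if the former is.*

**Proof.** Let $A$ be the Laplacian of a multigraph on $V$ vertices, and ask whether some cut has at least $s\ge1$ edges. With $\mathbf 1$ denoting the vector of ones, put

$$C=\begin{pmatrix}0&A\\ \mathbf 1\mathbf 1^T/(4s-2)&0\end{pmatrix},\qquad\text{so that}\qquad p(x,y)=1-\frac{x^TAy}{4s-2}.$$

Since $A\mathbf 1=0$, we have $\det(I+C)=1$. The matrix $M=(I-C)(I+C)^{-1}$ is therefore defined, and its Cayley transform is $C$.

As $A$ is positive semidefinite, the maximum of $x^TAy$ on the cube is four times the size of a largest cut. If no cut has $s$ edges, then $p>0$ on the cube and $M\in\mathcal P$. Otherwise $p$ has a zero in the cube of radius $\theta_0=\sqrt{1-1/(2s)}$, and

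$$\Lambda(\theta_0)=\frac{(1+\theta_0)^2}{1-\theta_0^2}\le8s .$$

In that case $M+T$ is singular for some diagonal $T$ with diagonal entries in $[1/(8s),8s]$.

Put $N_0=(8V\ln(8s))^{1/(1-a)}$. Choose a multiple $n=2Vh$ of $2V$ in $[N_0,3N_0]$ and a rational $\theta\in[n^{-a}/2,\,n^{-a}]$ of length $O(\log n)$. Then $h\theta\ge2\ln(8s)$, so $(1+\theta)^h\ge8s$. Define

$$M'=M^{(h)}+\frac{\theta}{1+\theta}\,I .$$

This matrix has order $n$ and is constructed in polynomial time.

If no cut has $s$ edges, then $M^{(h)}\in\mathcal P_0$ by Lemma 7, and hence $M'\in\mathcal P$. Otherwise take $T_1=\dots=T_h=T^{1/h}$, whose diagonal entries lie in $[1/(1+\theta),1+\theta]$. After subtracting $\theta/(1+\theta)$, they lie in $[\Lambda(\theta)^{-1},\Lambda(\theta)]$. By Lemma 7, $M'$ is $\theta$-reversing, and hence $n^{-a}$-reversing.

This proves (i), the second assertion following from (A3) and (A4).

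For (ii), the standard reductions from satisfiability through not-all-equal satisfiability to maximum cut [11, Chapter 9] give $V,s=O(N)$. Then $n^{1-a}=O(N\log N)$, and any $c$ with $b/(1-a)<c<1$ will do. ∎

The deterministic conclusion of (ii) would contradict the Satisfiability Hypothesis of Stearns and Hunt [16], and the randomized conclusion would contradict its randomized form. That hypothesis is weaker than the Exponential Time Hypothesis and is not affected by the refutations of the latter reported in 2026; see [10].

For fixed tolerances, a sharper statement holds without any hypothesis. Let $\sigma(\theta)$ be the infimum of the numbers $c\ge0$ for which a bounded-error randomized algorithm separates rational $\mathcal P_0$-matrices from $\theta$-reversing ones in time $2^{cn}L^{O(1)}$.

**Theorem 4.** *For every $\theta\in(0,1)$ we have $\sigma(\theta)<1$. Either $\sigma$ vanishes identically on $(0,1)$, or $\sigma(\theta)=\Theta(\theta)$ as $\theta\to0$.*

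**Proof.** The function $\sigma$ is nondecreasing. Theorem 2 gives $\sigma(\theta)<1$, and Theorem 1 gives $\sigma(\theta)=O(\theta)$.

Suppose $\sigma(\theta_1)>0$. For $\theta\le\theta_1$, put

$$h=\left\lceil\frac{\ln\Lambda(\theta_1)}{\ln\Lambda(\theta)}\right\rceil=O(1/\theta).$$

By Lemma 7, the map $M\mapsto M^{(h)}$ preserves $\mathcal P_0$ and takes $\theta_1$-reversing matrices to $\theta$-reversing ones. It multiplies the order by $h$. Therefore $\sigma(\theta)\ge\sigma(\theta_1)/h=\Omega(\theta)$. ∎

**Remark.** By Theorems 1 and 3, sufficiency can be tested up to tolerance $O((\log n)/n)$ in randomized polynomial time, while tolerance $n^{-1+\gamma}$ is NP-hard for every fixed $0<\gamma<1$. We do not know whether the bounds of Theorems 1 and 2 can be attained deterministically, or whether $\sigma(\theta)$ stays bounded away from 1 as $\theta\to1$.
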